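# Directional Convergence and Implicit Regularization of Mirror Descent on Arbitrary Definable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a classifier is trained to zero loss, its weights diverge, and implicit regularization is described by the direction in which they do so. This direction is known to exist for linear models and for networks that are homogeneous or nearly homogeneous. We remove the restriction on the architecture. For every locally Lipschitz loss definable in an o-minimal structure, every divergent trajectory of mirror flow converges in direction. The result covers gradient flow and all $\ell_p$ potentials with $1<p<\infty$, and it allows biases, ReLUs, normalization and softmax attention. For smooth norms, we show that the trajectory is asymptotically stationary for the norm-constrained problem, and that a potential of sufficiently fast-growing degree makes it track exact stationary points to any prescribed definable accuracy. We also treat finite step sizes. The proof replaces the normalized margin by a differential form on the plane of norm and loss. As a by-product, it establishes Thom's gradient conjecture in every o-minimal structure.

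## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Mirror descent (MD) offers a way to steer this decision through its potential. Sun, Gatmiry, Ahn and Azizan (2023) proved that, in separable linear classification, MD with a homogeneous potential converges in direction. The limit is that of the regularization path for the corresponding norm. Their experiments suggest that the potential also controls the solutions found in deep networks, but their proof needs convexity.

The existing theory for deep networks uses homogeneity in place of convexity. If the output is homogeneous in the weights, then a smoothed, normalized margin increases during training, and one can analyze its convergence. A network with softmax attention, normalization or saturating activations generally has no degree of homogeneity by which to normalize. For such networks, even the existence of a limiting direction has been unclear, already for gradient flow.

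We show that neither convexity nor homogeneity is needed. It suffices that the loss is *definable*, which holds for any finite composition of the usual building blocks. Table 1 places the result.

| | Linear models | Homogeneous networks | Near-homogeneous networks | All definable networks |
|---|---|---|---|---|
| Euclidean geometry | Soudry et al. (2018); Ji et al. (2020) | Lyu and Li (2020); Ji and Telgarsky (2020) | Cai et al. (2025) | **This work** |
| Mirror geometry | Sun et al. (2023); Pesme et al. (2024) | Jacobs and Montúfar (2026) | **This work** | **This work** |

*Table 1: Results on the limiting direction of training.*

### 1.1 Our contributions

- In Section 3.1, we prove that mirror flow converges in direction whenever its weights diverge. We assume nothing about separability, the initial loss, or the tail of the loss beyond definability. For smooth norms, the negative gradient also aligns with the normal to the norm ball, with an integrable error.
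- In the same section, we deduce the o-minimal version of Thom's gradient conjecture, including its nonsmooth form.
- In Section 3.2, we extend directional convergence to discrete steps. For smooth networks and nondegenerate potentials, any constant step size is allowed, provided the margin outgrows the logarithm of the norm.
- In Section 3.3, we show that homogeneous potentials can miss the exact regularization path of a nonconvex loss, while potentials of sufficiently fast-growing degree follow its stationary points.

### 1.2 Related work

**Linear models.** Soudry et al. (2018) identified the maximum-margin bias of gradient descent, and Ji et al. (2020) related it to the regularization path. Sun et al. (2023) extended this to homogeneous potentials. Pesme et al. (2024) treated non-homogeneous potentials for exponentially tailed losses.

**Nonlinear models.** For homogeneous networks, Lyu and Li (2020) showed that limit directions are KKT points of the margin problem. They also gave a smooth example without a limiting direction, so some tameness assumption is necessary. Ji and Telgarsky (2020) used definability to prove directional convergence for homogeneous networks. Cai et al. (2025) extended this under near-homogeneity and strong separability conditions. Jacobs and Montúfar (2026) studied mirror flow on homogeneous networks. All of these arguments rest on a normalized margin.

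**The gradient conjecture.** Thom conjectured that a convergent gradient trajectory of an analytic function approaches its limit from a definite direction. Kurdyka, Mostowski and Parusiński (2000) proved this. Kurdyka and Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to all o-minimal structures in dimension two. Grandjean (2007) proved the analogue at infinity for semialgebraic functions. The exponential and logistic losses belong to no polynomially bounded structure, and we know of no earlier proof for general o-minimal structures.

We borrow two ideas from this literature. Selecting a point of least slope on each level set goes back to Kurdyka (1998) and to D'Acunto and Kurdyka (2021). Adding a small radial correction to obtain monotonicity follows Kurdyka et al. (2000). The new step is to work with a form that is not closed, and to bound its integral by Green's theorem.

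## 2 Background

### 2.1 Problem setting

Given examples $(x_i,y_i)$ and a model $f_w$ with $w\in\mathbb R^d$, write $q_i(w)=y_if_w(x_i)$. The motivating loss is
$$L(w)=\frac1n\sum_{i=1}^n\ell(q_i(w)),$$
although the main theorems do not use this form. We write $|\cdot|$ for the Euclidean norm and $\partial L$ for the Clarke subdifferential.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

We fix one such structure. By Speissegger (1999), we may enlarge it so that antiderivatives of continuous definable functions of one variable are definable. It then contains $\exp$, $\log$ and the Gaussian distribution function.

**Assumption 1.** $L:\mathbb R^d\to\mathbb R$ is locally Lipschitz and definable.

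This includes networks built from affine maps, ReLU, GELU, tanh, pooling, softmax, and normalization with a positive stabilizing constant. It includes the exponential, logistic and cross-entropy losses.

We use four standard facts. For the first three, see van den Dries and Miller (1996). The fourth is due to Bolte et al. (2007).

- **(O1) Cell decomposition.** Given finitely many definable sets and maps, and $r\ge1$, there is a finite partition into $C^r$ cells, compatible with the sets, on which the maps are $C^r$. In particular, a definable function of one variable is eventually $C^r$ and monotone. In the plane, the cells over an open interval are graphs of $C^r$ functions and the open bands that they delimit.
- **(O2) Choice.** A definable family of nonempty sets has a definable selection.
- **(O3) Bounded variation.** For a uniformly bounded definable family of functions $\phi_b$ of one variable, $\sup_b\int|\phi_b'|<\infty$. Indeed, the number of intervals of monotonicity is uniformly bounded.
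- **(O4) Projection formula.** The domain of a locally Lipschitz definable function $L$ has a finite partition into definable $C^2$ manifolds, called *strata*, on which $L$ is $C^2$ and $dL(\xi)=\langle g,\xi\rangle$ for every $g\in\partial L(w)$ and every tangent vector $\xi$ at $w$. This property survives refinement of the partition.

### 2.2 Preliminaries on mirror descent

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For $w\ne0$, write
$$\rho=\|w\|,\qquad \theta=w/\rho,\qquad \theta^*=\nabla\|\cdot\|(w).$$
For a potential $\psi(w)=\chi(\|w\|)$, define its *degree* at radius $\rho$ by
$$\beta(\rho)=1+\rho\chi''(\rho)/\chi'(\rho).$$
The homogeneous potential $\|w\|^\beta/\beta$ has constant degree $\beta$.

**Assumption 2.** The norm and $\chi$ are definable, $\psi$ is differentiable and strictly convex, and $\liminf_{\rho\to\infty}\beta(\rho)>1$. At least one of the following holds:

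- **(C)** $\frac12\|\cdot\|^2$ is strongly convex.
- **(S)** $\frac12\|\cdot\|^2$ has a Lipschitz gradient.

The $\ell_p$ norm satisfies (C) for $1<p\le2$ and (S) for $2\le p<\infty$. Thus all the potentials $\frac1p\|w\|_p^\beta$ used by Sun et al. are covered. By differentiability and strict convexity, $\theta\mapsto\theta^*$ is a homeomorphism between the primal and dual unit spheres.

Mirror descent and mirror flow are
$$\nabla\psi(w_{j+1})=\nabla\psi(w_j)-\eta_j\nabla L(w_j),\tag{MD}$$
$$\frac{d}{dt}\nabla\psi(w_t)=-g_t,\qquad g_t\in\partial L(w_t)\quad\text{for a.e. }t.\tag{MF}$$
A solution of (MF) is a curve for which both $w_t$ and $\nabla\psi(w_t)$ are locally absolutely continuous. We do not assume that solutions are unique.

The potential separates radial from angular motion. For a large $\rho_0$, put
$$\tau=\int_{\rho_0}^{\rho}\sqrt{\beta(r)-1}\,\frac{dr}{r},\qquad \Theta=(\theta,\theta^*).$$
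Then $\tau$ is definable and tends to infinity with $\rho$, while $\Theta$ is bounded.

**Lemma 1 (Polar identity).** The set $\{\rho>\rho_0\}$ has a finite definable stratification satisfying (O4) on which $\rho$ and $\Theta$ are $C^2$. On each stratum, let $h(\xi,\xi')=\langle d\theta^*(\xi),d\theta(\xi')\rangle$. Then:

(a) The form $h$ is symmetric, and $0\le h(\xi,\xi)\le|d\Theta(\xi)|^2$. For some $c>0$, we have $h(\xi,\xi)\ge c|d\theta(\xi)|^2$ under (C), and $h(\xi,\xi)\ge c|d\theta^*(\xi)|^2$ under (S).

(b) $\langle d(\nabla\psi)(\xi),\xi'\rangle=\rho\chi'(\rho)\,[\,d\tau(\xi)\,d\tau(\xi')+h(\xi,\xi')\,]$.

(c) Along (MF), for almost every $t$ with $\|w_t\|>\rho_0$, the velocity $\dot w$ is tangent to the current stratum. The chain rule holds on that stratum for $L$, $\tau$ and $\Theta$, and every tangent vector $\xi$ satisfies
$$-dL(\xi)=\rho\chi'(\rho)\,[\,\dot\tau\,d\tau(\xi)+h(\dot w,\xi)\,].$$

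The proof is in Appendix A.

### 2.3 Preliminaries on implicit regularization

The regularization path consists of the minimizers $\bar w(R)$ of $L$ over the balls $\|w\|\le R$. The limit of $\bar w(R)/R$ is called the regularized direction. A local method cannot be expected to find these minimizers when $L$ is nonconvex, so we use their first-order condition.

**Definition 2.** The *stationary regularization path* is
$$\mathcal P=\{w\ne0:\ -\mu\,\theta^*(w)\in\partial L(w)\text{ for some }\mu\ge0\}.$$

Thus $w\in\mathcal P$ exactly when $w$ is a KKT point of $L$ on the ball of radius $\|w\|$. When $g_t\neq0$, we measure the failure of this condition along (MF) by
$$\Delta_t=\Big\|\frac{-g_t}{\|g_t\|_*}-\theta^*_t\Big\|_*.$$

## 3 Mirror Descent on Definable Networks

### 3.1 Main theoretical results

**Theorem 3.** Under Assumptions 1 and 2, let $w_t$ solve (MF) with $\|w_t\|\to\infty$.

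(a) The limit $u=\lim_t w_t/\|w_t\|$ exists. After some time, the curve $\theta_t$ has finite length under (C), and the curve $\theta^*_t$ has finite length under (S).

(b) Suppose (S) holds, and let $t(R)$ be the first time at which $\|w_t\|=R$. Then $\Delta_{t(R)}$ is defined for almost every large $R$, and
$$\int^{\infty}\Delta_{t(R)}\,\frac{dR}{R}<\infty.$$

Divergence is automatic when a positive loss, such as the logistic loss, is driven to zero. Part (b) implies that, for each $\varepsilon>0$, the radii with $\Delta_{t(R)}>\varepsilon$ have finite logarithmic measure. It leads to the two familiar descriptions of implicit bias.

**Corollary 4.** In the setting of Theorem 3(b), the following hold.

(i) If $L$ is convex and does not attain its infimum, then the regularized direction exists and equals $u$.

(ii) Let $\ell(z)=e^{-z}$ and let the $q_i$ be locally Lipschitz. Along a sequence of times with $\|w_t\|\to\infty$, there are probability vectors $\pi$ and subgradients $v_i\in\partial q_i(w_t)$ such that
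$$\frac{\sum_i\pi_iv_i}{\|\sum_i\pi_iv_i\|_*}\to\theta^*(u),\qquad \sum_i\pi_i\big(q_i-\min_lq_l\big)\le\log n.$$

Part (ii) is an asymptotic form of the KKT conditions for maximizing $\min_iq_i$ over a norm ball. If $L(w_t)\to0$, the slack $\log n$ is negligible compared with the margin.

We derive Theorem 3 from a statement about plane curves. Let $X\subset\mathbb R^d$ be partitioned into finitely many definable $C^1$ strata. Let $\tau,F:X\to\mathbb R$ and $\Theta:X\to\mathbb R^N$ be definable and $C^1$ on each stratum, with $\Theta$ bounded. Call $(w,s,k)\in X\times\mathbb R\times[0,\infty)$ a *slope triple over* the point $(\tau(w),F(w))$ if
$$|dF(\xi)-s\,d\tau(\xi)|\le k\,|d\Theta(\xi)|\quad\text{for all }\xi\text{ tangent to the stratum at }w.\tag{1}$$
In our application $F=-L$. The number $s$ is the radial slope of $F$, and $k$ bounds its angular slope.

**Theorem 5.** Let $\delta=C_0\tau^{-2}$ with $C_0>0$. Let $c(t)=(\tau(t),z(t))$, $0\le t<T\le\infty$, be locally absolutely continuous, with $\tau(t)\to\infty$ as $t\to T$. Suppose that for almost every $t$ there are $\lambda>0$ and a slope triple $(w,s,k)$ over $c(t)$, with $\lambda,s,k$ measurable in $t$, such that
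$$|\dot\tau-\lambda s|\le\lambda\delta(|s|+k),\qquad \dot z-s\dot\tau\ge\lambda k^2-\lambda\delta k(|s|+k).\tag{2}$$
Then $\int_{t_0}^T\lambda(k+\delta|s|)\,dt<\infty$ for some $t_0<T$.

For mirror flow, the relations in (2) hold without the error terms, and $\lambda k$ is the angular speed. The error terms allow for discrete steps.

The proof, given in Appendix B, has three parts.

**The norm and the loss almost determine the radial slope.** For a homogeneous function, Euler's identity expresses the radial slope through the function value. Definability gives an approximate substitute. There is an integrable function $a(\tau)$ such that any two triples over the same point satisfy
$$|s_1-s_2|\le a(\tau)(k_1+k_2).$$

**A differential form replaces the normalized margin.** Over each point $(\tau,z)$, select a triple $(w_\circ,m,\kappa)$ that nearly minimizes $k+a|s|$, and set
$$\gamma=\frac{dz-(1-12a^2)\,m\,d\tau}{\kappa+a|m|}.\tag{3}$$
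Along the trajectory, $\gamma$ is nonnegative and dominates the angular speed. Along definable curves, it has finite integral.

**Green's theorem bounds the integral.** The form $\gamma$ need not be closed, and the trajectory need not be definable. However, the loss is monotone, so the projected trajectory sweeps each part of the plane at most once. Since $d\gamma$ has constant sign on each of finitely many cells, the integral of $\gamma$ along the trajectory is bounded by integrals along definable curves.

The argument applies equally near a finite point, with $\tau=-\log\rho$.

**Corollary 6 (Gradient conjecture in o-minimal structures).** Let $L$ be locally Lipschitz on an open subset of $\mathbb R^d$ and definable in an o-minimal structure. Let $w_t$ be a locally absolutely continuous solution of $\dot w_t\in-\partial L(w_t)$ that converges to $w_\infty$ without reaching it. Then the curve $(w_t-w_\infty)/|w_t-w_\infty|$ has finite length, and hence a limit.

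Theorem 3 and both corollaries are proved in Appendix C.

### 3.2 Convergence with finite step sizes

In this section, let $\psi=\|\cdot\|^\beta/\beta$ with $\beta>1$. Assume that $\psi$ is definable, and that it is $C^2$ with positive definite Hessian away from the origin. This includes gradient descent. Write
$$w_j(\eta)=(\nabla\psi)^{-1}\big(\nabla\psi(w_j)-\eta\nabla L(w_j)\big).$$

**Theorem 7.** Let $L$ be $C^1$ and definable, and let the iterates of (MD) satisfy $\|w_j\|\to\infty$. Suppose there is a constant $C$ such that, for all large $j$ and all $\eta\in[0,\eta_j]$,
$$\|w_j(\eta)-w_j\|\le\tfrac12\|w_j\|,\qquad |\nabla L(w_j(\eta))-\nabla L(w_j)|\le\frac{C\,|\nabla L(w_j)|}{\log^2\|w_j\|}.\tag{4}$$
Then $w_j/\|w_j\|$ converges.

At each iterate, every sufficiently small step satisfies (4). In classification, the decay of the loss can enforce (4) without any restriction on the step size.

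**Corollary 8.** Let $\ell$ be the exponential or logistic loss. Let the $q_i$ be definable and $C^2$, with first and second derivatives of polynomial growth. Run (MD) with any constant step size. If $\|w_j\|\to\infty$ and $\min_iq_i(w_j)/\log\|w_j\|\to\infty$, then $w_j/\|w_j\|$ converges.

The assumptions on the architecture hold, for example, for transformers with GELU, softmax attention and stabilized layer normalization. The proofs are in Appendix D.

### 3.3 Following the regularization path with growing degree

For a nonconvex loss, approximately stationary points need not be close to $\mathcal P$.

**Example 9.** In $\mathbb R^2$, let $L=e^{-q}$ with $q(w)=|w|+w_1/\max(1,|w|^2)$, and let $\psi=|w|^\beta/\beta$. In polar coordinates with $\rho>1$, we have $q=\rho+\rho^{-1}\cos\varphi$. Hence $\mathcal P$ lies on the first axis in this region. A trajectory started off this axis with $\rho\ge2$ diverges and satisfies
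$$\frac{d}{d\rho}\log\Big|\tan\frac\varphi2\Big|=-\frac{\beta-1}{\rho^3-\rho\cos\varphi}.$$
The right side is integrable. The limiting direction is therefore off the axis, for every constant $\beta>1$.

Increasing the degree slows radial motion relative to angular motion. If the degree grows fast enough, this failure cannot occur.

**Theorem 10.** Let $L$ satisfy Assumption 1, let the norm be definable and strictly convex and satisfy (S), and let $e(\rho)$ be any positive definable function. There is a definable function $B$ with the following property. If $\psi$ satisfies Assumption 2 and $\beta(\rho)\ge B(\rho)$ for large $\rho$, then every solution of (MF) with $\|w_t\|\to\infty$ satisfies
$$\operatorname{dist}(w_t,\mathcal P)\le e(\|w_t\|)\qquad\text{for all sufficiently late }t.$$

Such potentials always exist: take $\chi'=\exp\int B$ for large $\rho$. If $L$, the norm and $e$ are definable from the field operations and $\exp$, then so is $B$. In that case $B$ is bounded by an iterated exponential (van den Dries and Miller, 1994), so one can take $\chi(\rho)=\exp\circ\cdots\circ\exp(\rho^2)$.

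The tolerance $e$ is absolute, so the theorem also controls the lower-order weights that the limiting direction does not record. These weights can affect the predictions of a non-homogeneous network.

The proof is in Appendix E. It combines Theorem 3 with a separation of time scales, an idea familiar from vanishing-viscosity limits (Agostiniani and Rossi, 2017) and from weight normalization (Wu et al., 2020).

## 4 Conclusion and Future Work

Directional convergence of mirror flow follows from definability, without convexity or homogeneity of the model. For smooth norms, the norm in the potential determines the regularizer, and the degree controls how closely its stationary path is followed. Several questions remain.

- Our nonconvex conclusions concern stationary points. They do not assert local or global optimality, and Theorem 3(b) does not assert that $\Delta_t\to0$ along all times.
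- For $\ell_p$ with $p<2$, we prove directional convergence but not alignment or path following. For $p\neq2$, the Hessian is degenerate or unbounded near the coordinate hyperplanes, and Theorem 7 does not apply.
- The degree in Theorem 10 may be far too large for practice. It would be useful to determine the growth that specific architectures require.

## Appendix A. Proof of Lemma 1

Refine the partition in (O4) using (O1). Differentiating $\|\theta\|=1$ and $\langle\theta^*,\theta\rangle=1$ on a stratum gives
$$\langle\theta^*,d\theta\rangle=0,\qquad\langle d\theta^*,\theta\rangle=0.\tag{5}$$

**(a)** The exterior derivative of the first identity shows that $h$ is symmetric. The upper bound follows from Cauchy–Schwarz. For the lower bounds, note that $\theta^*$ is the gradient of $\frac12\|\cdot\|^2$ at $\theta$. Hence $\langle\theta_1^*-\theta_2^*,\theta_1-\theta_2\rangle$ is at least $c|\theta_1-\theta_2|^2$ under (C). By co-coercivity, it is at least $c|\theta_1^*-\theta_2^*|^2$ under (S). Now pass to difference quotients.

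**(b)** We have
$$d(\nabla\psi)(\xi)=\chi''d\rho(\xi)\,\theta^*+\chi'd\theta^*(\xi),\qquad \xi'=d\rho(\xi')\,\theta+\rho\,d\theta(\xi').$$
By (5), their inner product is $\chi''d\rho(\xi)d\rho(\xi')+\rho\chi'h(\xi,\xi')$. Finally, $(d\tau/d\rho)^2=\chi''/(\rho\chi')$.

**(c)** For each stratum $S$, the set $\{t:w_t\in S\}$ has only countably many isolated points. At almost every other time in this set, (MF) holds, and $w_t$, $\nabla\psi(w_t)$, $L(w_t)$, $\tau_t$ and $\Theta_t$ are differentiable. Take difference quotients through times at which the curve lies in $S$. This shows that $\dot w$ is tangent to $S$ and that the chain rule on $S$ applies. By (O4),
$$-dL(\xi)=\langle-g_t,\xi\rangle=\langle d(\nabla\psi)(\dot w),\xi\rangle,$$
and (b) gives the claim. ∎

## Appendix B. Proof of Theorem 5

Tangent spaces and differentials of definable maps are definable. Hence the slope triples form a definable set.

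### B.1 Comparing radial slopes

**Lemma 11.** There are $\tau_0>0$ and a bounded definable $C^2$ function $\alpha$ on $(\tau_0,\infty)$ whose derivative $a=\alpha'$ satisfies $\delta\le a\le1/200$ and the following. Any two slope triples over the same point $(\tau,z)$, with $\tau>\tau_0$, obey
$$|s_1-s_2|\le a(\tau)(k_1+k_2).\tag{6}$$

*Proof.* Let $a_1(\tau)$ be the supremum of those $r\in[0,1]$ for which two triples over some common point $(\tau,z)$ satisfy $|s_1-s_2|>r(k_1+k_2)$. Set $a_1(\tau)=0$ if there is no such $r$. This function is definable, so it is eventually zero or eventually positive. In the first case, take $a=\delta$.

In the second case, (O2) gives definable triples $(w_i(\tau),s_i(\tau),k_i(\tau))$, $i=1,2$, over a common point $(\tau,z(\tau))$, with
$$|s_1-s_2|>\tfrac12a_1(k_1+k_2).$$
For large $\tau$, each curve $w_i$ is $C^1$ and lies in one stratum, and each coordinate of $\Theta\circ w_i$ is monotone.

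Let $b(\tau)$ be the sum of the absolute values of the derivatives of all these coordinates. Then $b$ is the derivative of a bounded definable function, namely a signed sum of the coordinates. Being definable and integrable, $b$ tends to zero.

Applying (1) to $\xi=w_i'(\tau)$ gives $|z'-s_i|\le k_ib$. Thus $|s_1-s_2|\le b(k_1+k_2)$. It follows that $k_1+k_2>0$ and $a_1<2b$. Take $a=2b+\delta$ and $\tau_0$ large. ∎

### B.2 Removing the critical values

Let $\Omega$ be the set of points $(\tau,z)$ with $\tau>\tau_0$ over which a slope triple exists. On $\Omega$, define
$$\omega(\tau,z)=\inf\{k+a(\tau)|s|:\ (w,s,k)\text{ is a slope triple over }(\tau,z)\}.$$

**Lemma 12.** The set $Z=\{z:\omega(\tau,z)=0\text{ for some }\tau\}$ is finite.

*Proof.* Suppose not. By (O1) and (O2), there are a nontrivial compact interval $J$ and a definable $C^1$ function $\tau(z)$ on $J$ with $\omega(\tau(z),z)=0$. Choose triples $(w_\varepsilon(z),s,k)$ over these points with $k+a|s|\le\varepsilon$, definably in $(\varepsilon,z)$.

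For each $\varepsilon>0$ and all but finitely many $z$, inequality (1) applies to $\xi=w_\varepsilon'(z)$. It gives
$$1\le\varepsilon\Big(\frac{|\tau'(z)|}{a(\tau(z))}+\big|(\Theta\circ w_\varepsilon)'(z)\big|\Big).$$
By (O3), the integral of the bracket over $J$ is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. ∎

### B.3 Integrating a form along a monotone curve

**Lemma 13.** Let $U\subset\{\tau>\tau_0\}$ be a $C^2$ cell over an open interval $I$ of $z$-values. Let $\gamma$ be a one-form in $(\tau,z)$ whose coefficients are $C^1$ on $U$. Assume that:

- $|\gamma(\xi)|\le|d\Xi(\xi)|$ for all $\xi$ tangent to $U$, where $\Xi$ is a bounded definable $C^1$ map;
- if $U$ is open, then $d\gamma$ does not change sign on $U$.

Let $c=(\tau,z)$ be locally absolutely continuous, with $z$ nondecreasing and taking values in $I$. If $\gamma(\dot c)\ge0$ for almost every $t$ with $c(t)\in U$, then
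$$\int_{\{t:\,c(t)\in U\}}\gamma(\dot c)\,dt<\infty.$$

*Proof.* First let $U$ be a graph $\tau=b(z)$. Almost everywhere on $\{t:c(t)\in U\}$, we have $\dot c=(b'(z),1)\dot z$. Since $z$ is monotone, the integral is at most $\int_I|\gamma(b',1)|\,dz$. This is finite by (O3).

Now let $U$ be a band $b_1(z)<\tau<b_2(z)$. Replace $\tau$ by the coordinate $x=(\tau-b_1)/(b_2-b_1)$, or by $x=\tau-b_1$ if $b_2=\infty$. Then $U$ becomes a product of intervals, and $x(c(t))$ is defined and locally absolutely continuous for all $t$. Write $\gamma=P\,dx+Q\,dz$. By (O3), there is a constant $M$ that bounds $\int|\gamma|$ on every horizontal or vertical segment in $U$.

Fix times $t_1<t_2$ and a compact rectangle
$$\mathcal R=[x_-,x_+]\times[z(t_1),z(t_2)]\subset U.$$
Since $Q_x-P_z$ has constant sign, Green's theorem gives
$$\iint_{\mathcal R}|Q_x-P_z|=\Big|\oint_{\partial\mathcal R}\gamma\Big|\le4M.\tag{7}$$
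Put $V(x,z)=\int_{x_-}^xP(x',z)\,dx'$. Then $|V|\le M$ and $\gamma=dV+G\,dz$, where
$$G(x,z)=Q(x_-,z)+\int_{x_-}^x(Q_x-P_z)(x',z)\,dx'.$$
By (7), $\int\max_x|G(x,z)|\,dz\le5M$ over the rectangle.

Let $\tilde c$ be obtained from $c$ by clipping its $x$-coordinate to $[x_-,x_+]$. On $[t_1,t_2]$, this is an absolutely continuous curve in $\mathcal R$. Since $z$ is monotone,
$$\int_{t_1}^{t_2}\gamma(\dot{\tilde c})\,dt\le2M+5M.$$
At almost every time with $x\notin(x_-,x_+)$, the clipped curve moves monotonically along one of the sides $x=x_\pm$. These times contribute at most $2M$ in absolute value. At the remaining times, $\tilde c=c$. Therefore
$$\int_{\{t\in[t_1,t_2]:\ x_-<x(c(t))<x_+\}}\gamma(\dot c)\,dt\le9M.$$
The integrand is nonnegative. Exhaust the time interval and the range of $x$, and apply monotone convergence. ∎

### B.4 Completing the proof

**The form.** On $\Omega_+=\{\omega>0\}$, use (O2) to select a triple $(w_\circ,m,\kappa)$ over each point such that
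$$0<\kappa+a|m|\le2\omega.$$
Define $\gamma$ by (3). Take a $C^2$ cell decomposition of the plane over the $z$-axis, compatible with $\Omega_+$. After refinement, we may assume the following on each cell in $\Omega_+$: the map $w_\circ$ is $C^1$ into a single stratum, the coefficients of $\gamma$ are $C^1$, and $d\gamma$ has constant sign if the cell is open.

Pulling (1) back by $w_\circ$ gives $|dz-m\,d\tau|\le\kappa\,|d(\Theta\circ w_\circ)|$ on each cell. Hence
$$|\gamma|\le\frac{\kappa\,|d(\Theta\circ w_\circ)|+12a^2|m|\,|d\tau|}{\kappa+a|m|}\le|d(\Theta\circ w_\circ)|+12|d\alpha|.$$
So $\gamma$ satisfies the assumptions of Lemma 13 on each cell, with $\Xi=2(\Theta\circ w_\circ,12\alpha)$.

**The curve.** Consider times late enough that $\tau>\tau_0$. By (2),
$$\dot z\ge\lambda\big(s^2+k^2-\delta(|s|+k)^2\big)\ge\tfrac\lambda2(s^2+k^2).$$
Thus $z$ is nondecreasing. If $z$ were eventually constant, then $s=k=0$, and hence $\dot\tau=0$, almost everywhere from that time on. This contradicts $\tau\to\infty$.

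By Lemma 12, there is therefore a time $t_0$ after which $z(t)$ avoids $Z$ and stays in one open interval of the decomposition. In particular, $c(t)\in\Omega_+$ for almost every $t\ge t_0$.

**The form dominates the angular speed.** Fix such a time. By scaling the velocity, we may take $\lambda=1$. Put $\sigma=a|s|$ and $K=k+\sigma$. The choice of the selection and (6) give
$$\kappa+a|m|\le2K,\qquad |s-m|\le a(k+\kappa)\le3aK.$$
Since $\delta\le a$, condition (2) gives $|\dot\tau-s|\le\sigma+ak\le K$, and so $a|\dot\tau|\le\sigma+aK$. We obtain
$$\dot z-s\dot\tau\ge k^2-k\sigma-aK^2,$$
$$|(s-m)\dot\tau|\le3K\sigma+3aK^2,$$
$$a^2s\dot\tau\ge\sigma^2-aK^2.$$
The numerator of $\gamma(\dot c)$ is therefore
$$
\begin{aligned}
&(\dot z-s\dot\tau)+(1-12a^2)(s-m)\dot\tau+12a^2s\dot\tau\\
&\qquad\ge k^2-4k\sigma+9\sigma^2-16aK^2\\
&\qquad\ge\tfrac12k^2+\sigma^2-16aK^2\\
&\qquad\ge\big(\tfrac13-16a\big)K^2\ \ge\ \tfrac14K^2.
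\end{aligned}
$$
Here we used $4k\sigma\le k^2/2+8\sigma^2$, then $K^2\le3(k^2/2+\sigma^2)$, and finally $a\le1/200$. The denominator is at most $2K$. Restoring $\lambda$, we find
$$\gamma(\dot c)\ge\tfrac18\lambda(k+a|s|)\ge\tfrac18\lambda(k+\delta|s|).$$
Applying Lemma 13 to each of the finitely many cells proves the theorem. ∎

## Appendix C. Remaining Proofs for Section 3.1

### C.1 Proof of Theorem 3

**(a)** Use the strata of Lemma 1, and put $F=-L$ and $z(t)=-L(w_t)$. For late times, set
$$\lambda=\frac1{\rho\chi'(\rho)},\qquad s=\frac{\dot\tau}\lambda,\qquad k=\frac{\sqrt{h(\dot w,\dot w)}}{\lambda}.$$
Lemma 1(c) says that $dF(\xi)-s\,d\tau(\xi)=h(\dot w,\xi)/\lambda$. By Cauchy–Schwarz for $h$ and Lemma 1(a), $(w_t,s,k)$ is a slope triple. Taking $\xi=\dot w$ gives $\dot z-s\dot\tau=\lambda k^2$, so (2) holds.

Theorem 5 now shows that $\sqrt{h(\dot w,\dot w)}$ is integrable over late times. By Lemma 1(a), $\theta_t$ has finite length under (C), and $\theta_t^*$ has finite length under (S). Since $\theta\mapsto\theta^*$ is a homeomorphism, both curves converge in either case.

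**(b)** Differentiating $\nabla\psi=\chi'(\rho)\theta^*$ gives
$$-\frac{g_t}{\chi'(\rho)}=(\beta(\rho)-1)\frac{\dot\rho}{\rho}\,\theta^*+\dot\theta^*.\tag{8}$$
Suppose $\dot\rho>0$. Pairing (8) with $\theta$ and using (5) shows that $g_t\ne0$. In any norm, the normalizations of two nonzero vectors $v,v'$ differ by at most $2\|v-v'\|/\|v'\|$. Therefore
$$\Delta_t\,\frac{\dot\rho}{\rho}\le\frac{2\|\dot\theta^*\|_*}{\beta(\rho)-1}.$$
The right side is integrable by (a).

The absolutely continuous function $t\mapsto\rho_t$ maps null sets, and also the set $\{\dot\rho=0\}$, to null sets. For almost every large $R$, the last inequality thus applies at $t(R)$, with $\dot\rho>0$. The area formula gives the claim. ∎

### C.2 Proof of Corollary 4

By Theorem 3(b), there is a sequence of radii $R\to\infty$ with $\Delta_{t(R)}\to0$. We work along this sequence.

**(i)** Since $L$ is convex and its infimum is not attained, every minimizer over the ball lies on the sphere. Strict convexity of the norm then makes the minimizer $\bar w(R)$ unique. The curve $\bar w(R)/R$ is bounded and definable, so it has a limit $\bar u$.

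Since $L(\bar w(R))\le L(w_t)$, convexity gives $\langle-g_t,\bar w(R)-w_t\rangle\ge0$. Hence $\langle\theta_t^*,\bar w(R)/R\rangle\ge1-2\Delta_t$. In the limit, $\langle\theta^*(u),\bar u\rangle\ge1$, which forces $\bar u=u$.

**(ii)** Let $\pi_i\propto e^{-q_i(w_t)}$. The Clarke sum and chain rules give $-g_t=L(w_t)\sum_i\pi_iv_i$ with $v_i\in\partial q_i(w_t)$. This proves the first claim. For the second, note that $q_i-\min_lq_l\le-\log\pi_i$ and that the entropy of $\pi$ is at most $\log n$. ∎

### C.3 Proof of Corollary 6

Translate so that $w_\infty=0$, and remove the origin from the domain. Put $\rho=|w|$, $\tau=-\log\rho$ and $\Theta=w/\rho$. Then
$$\langle\xi,\xi'\rangle=\rho^2\big[d\tau(\xi)\,d\tau(\xi')+\langle d\Theta(\xi),d\Theta(\xi')\rangle\big].$$
Use the strata of (O4), and take $F=-L$, $\lambda=\rho^{-2}$, $s=\rho^2\dot\tau$ and $k=\rho^2|\dot\Theta|$. As in Appendix A, for almost every $t$ the velocity is tangent to its stratum, and $dF(\xi)=\langle\dot w,\xi\rangle$ on that stratum. Thus (1) and (2) hold, exactly as in C.1. Theorem 5 gives $\int|\dot\Theta|\,dt<\infty$. ∎

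## Appendix D. Proofs for Section 3.2

### D.1 Proof of Theorem 7

Concatenate the arcs $w_j(\eta)$, $0\le\eta\le\eta_j$, for large $j$. By (4), this gives a piecewise $C^1$ curve $w_t$ with $\|w_t\|\to\infty$.

Use the single stratum $X=\{\rho>\rho_0\}$, and let $H=\nabla^2\psi$. Parts (a) and (b) of Lemma 1 hold on $X$; the symmetry of $h$ now follows from that of $H$. By homogeneity, $H$ has bounded condition number, and both (C) and (S) hold.

Let $v=-H^{-1}\nabla L(w_t)$. On the $j$th arc, $\dot w=-H^{-1}\nabla L(w_j)$. Since $\tau$ is comparable to $\log\rho$, condition (4) gives, at late times,
$$\dot w=v+r,\qquad \langle Hr,r\rangle\le\delta^2\langle Hv,v\rangle,\qquad\delta=C_0\tau^{-2},$$
for a suitable $C_0$. Put $F=-L$ and
$$\lambda=\frac1{\rho\chi'},\qquad s=\frac{d\tau(v)}\lambda,\qquad k=\frac{\sqrt{h(v,v)}}\lambda.$$
Lemma 1(b) gives $dF(\xi)-s\,d\tau(\xi)=h(v,\xi)/\lambda$, so (1) holds. It also shows that $|d\tau(r)|$ and $\sqrt{h(r,r)}$ are both at most $\lambda\delta(|s|+k)$. This gives the first inequality in (2). The second follows from
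$$\dot z-s\dot\tau=h(v,v+r)/\lambda\ge\lambda k^2-\lambda\delta k(|s|+k).$$
Finally, $\sqrt{h(\dot w,\dot w)}\le\lambda k+\lambda\delta(|s|+k)$, which is integrable by Theorem 5. Hence $\theta_t$ has finite length and converges. ∎

### D.2 Proof of Corollary 8

Both losses satisfy $|\ell'|\le\ell$ and $\ell''\le\ell$. Hence there is a bound $P_j$, polynomial in $\|w_j\|$, such that $|\nabla L|\le P_jL$ and $|\nabla^2L|\le P_jL$ on the unit ball around $w_j$. By homogeneity, we may also assume that $(\nabla\psi)^{-1}$ is $P_j$-Lipschitz on the unit ball around $\nabla\psi(w_j)$.

The margin assumption says that $L(w_j)$ decays faster than every power of $\|w_j\|$. So, for large $j$ and $\eta'\le\eta$,
$$|w_j(\eta')-w_j|\le\eta P_j|\nabla L(w_j)|\le\eta P_j^2L(w_j).$$
Since $\log L$ is $P_j$-Lipschitz near $w_j$, we have $L\le2L(w_j)$ on the ball of this radius. Consequently,
$$|\nabla L(w_j(\eta'))-\nabla L(w_j)|\le2\eta P_j^2L(w_j)\,|\nabla L(w_j)|.$$
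Both parts of (4) follow, and Theorem 7 applies. ∎

## Appendix E. Proof of Theorem 10

All auxiliary functions of $\rho$ below are definable and independent of $\chi$. We consider only radii large enough that they are $C^1$.

**Dynamics.** For $g\in\partial L(w)$, write $g^\perp=g-\langle g,\theta\rangle\theta^*$, and let $z=-L$. Change time by replacing $dt$ with $dt/\chi'(\rho)$. Equations (5) and (8), together with Lemma 1 under (S), give
$$\dot\theta^*=-g^\perp,\qquad \dot z\ge c\rho|g^\perp|^2\ge|g^\perp|^2,\qquad |\dot\rho|\le\frac{S(\rho)}{\beta(\rho)-1},\tag{9}$$
where
$$S(\rho)=\rho\max\{\|g\|_*:\ \|w\|=\rho,\ g\in\partial L(w)\}.$$
Taking $B=2+S/\varepsilon$ therefore ensures $|\dot\rho|\le\varepsilon(\rho)$. We will impose finitely many positive definable upper bounds on the function $\varepsilon$.

**Critical branches.** Let $\Sigma$ be the set of $w$ for which $g^\perp=0$ for some $g\in\partial L(w)$. By (O4), $L$ is constant along any $C^1$ curve in $\Sigma$ that lies in one sphere and one stratum. Thus $z$ takes finitely many values on the intersection of $\Sigma$ with each sphere. By (O1), for large $\rho$ these values are definable functions $c_1(\rho)<\dots<c_J(\rho)$. Put $\Sigma_i=\Sigma\cap\{z=c_i(\rho)\}$.

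For large $\rho$, if $w\in\Sigma_i$ and $-\mu\theta^*\in\partial L(w)$, then
$$\mu=c_i'(\rho).\tag{10}$$
Otherwise, select a definable curve $w(\rho)$ of exceptions. It is eventually $C^1$ and lies in one stratum. Then (O4) gives $c_i'=\mu\langle\theta^*,w'\rangle=\mu$, a contradiction.

**Choice of scales.** Let $D_i$ be the distance to $\Sigma_i$ in the coordinates $(\rho,\theta^*)$. It is $1$-Lipschitz in these coordinates. It is also bounded, because $\Sigma_i$ meets every large sphere. We choose the following positive functions in order.

1. Choose $e_1\le1$ so that a distance below $e_1(\rho)$ in these coordinates implies a distance at most $e(\rho)$ in $w$. This is possible by uniform continuity.
2. Choose $d_0\le1$ no larger than half of every gap $c_{i+1}-c_i$.
3. Choose $k_0$ so that $|g^\perp|\ge k_0(\rho)$ whenever, for some $i$, both $|z-c_i|\le d_0$ and $D_i\ge e_1/2$.
4. Choose $b\le\min(d_0,k_0e_1/12)$. For each eventually strictly decreasing $c_i$, also make $b$ small enough that
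$$c_i(\rho)-b(\rho)>c_i(\rho+1)+b(\rho+1).$$
5. Choose $k_1$ so that $|g^\perp|\ge k_1(\rho)$ whenever $\min_i|z-c_i|\ge b/2$.

The functions $k_0$ and $k_1$ exist because, on each sphere, the sets in question are compact and disjoint from $\Sigma$, and $\partial L$ has compact graph over compact sets.

Require $\varepsilon\le\min(k_0,k_1)$. The trajectory then cannot remain forever in the region of item 3 or in that of item 5. If it did, (9) would give $|\dot\theta^*|\ge|\dot\rho|$ from some time on. Since $\rho\to\infty$, this contradicts the finite length in Theorem 3.

**The loss approaches one branch.** Require also $\varepsilon(|c_i'|+|b'|)<k_1^2$ for all $i$. By (9), each function $z-c_i(\rho)\pm b(\rho)$ is then strictly increasing in time near any of its zeros. Hence it eventually has a fixed strict sign. Since the trajectory cannot remain in the region of item 5, there is an index $i$ such that, at all late times,
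$$|z-c_i(\rho)|<b(\rho).\tag{11}$$
Because $z$ is nondecreasing, item 4 rules out an eventually strictly decreasing $c_i$. Thus $c_i'\ge0$ for large $\rho$. By (10), all sufficiently large points of $\Sigma_i$ belong to $\mathcal P$.

**The weights approach that branch.** Define
$$E=z-c_i(\rho)-2b(\rho)+\tfrac12k_0(\rho)\big(D_i-\tfrac12e_1(\rho)\big).$$
If $E>0$, then (11) gives $D_i>e_1/2$, and so $|g^\perp|\ge k_0$. At almost every such time, (9) yields
$$\dot E\ge|g^\perp|^2-\tfrac12k_0|g^\perp|-M(\rho)|\dot\rho|\ge\tfrac12k_0^2-M\varepsilon,$$
where
$$M=|c_i'|+2|b'|+|k_0'|(1+\sup D_i)+k_0(1+|e_1'|).$$
Our last requirement is that $M\varepsilon\le k_0^2/4$ for every $i$. Then $E$ stays positive once it becomes positive. That would keep the trajectory in the region of item 3 forever, which is impossible. Hence $E\le0$ at all late times.

On the other hand, $D_i\ge e_1$ together with (11) would imply $E>-3b+k_0e_1/4\ge0$. Therefore $D_i<e_1$ at all late times, and item 1 gives $\operatorname{dist}(w_t,\mathcal P)\le e(\|w_t\|)$. ∎
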